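# Metric regularity of order q and the cost of solving inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaydu, Geoffroy and Jean-Alexis proved superlinear convergence for inclusions $0\in f(x)+G(x)$ that are metrically subregular of order $q$, using approximations to $f$ of order $\mu$ with $\mu q>1$. We show that full metric regularity of order $q$ does not lower this threshold, and we measure what it gains below the threshold. For $\mu q<1$, let $N=\varepsilon^{1-1/(\mu q)}$. Assume the hypotheses hold globally, with $n\ge2$ unknowns and a range of dimension at least two. If the solution set is connected, the worst-case number of approximations needed to come within $\varepsilon$ of it has exact order $N^{n-1}$. For arbitrary solution sets in the plane the order is $N^{2\mu/(\mu+1)}$, up to a logarithmic factor. The lower bounds apply to randomized methods. A bound of order $N^{1/2}$, up to logarithms, persists for planar diffeomorphisms with a $q$-Hölder inverse, when the approximation hypothesis is imposed on a fixed ball.

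**MSC:** 49J53, 65J15, 65Y20

**Keywords:** Metric regularity of order q • Variational inclusions • Successive approximations • Evaluation complexity • Lower bounds

## 1. Introduction

Metric regularity has been linked with iterative methods from its beginnings. The following classical result (see, e.g., [7]) is proved by repeatedly solving a linear approximation of the equation.

**Lyusternik–Graves theorem.**
*Let $f$ be a continuously differentiable mapping between Banach spaces whose derivative at $\bar x$ is surjective. Then there is $\kappa>0$ such that $d(x,f^{-1}(y))\le\kappa\|y-f(x)\|$ for all $(x,y)$ near $(\bar x,f(\bar x))$.*

Degenerate mappings may still satisfy a Hölder version of this estimate, studied by Borwein and Zhuang [3] and by Frankowska and Quincampoix [8].

**Definition 1.1.**
A mapping $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is *globally $[q]$-metrically regular* with constant $\kappa$ if
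$$d(x,F^{-1}(y))\le\kappa\,[d(y,F(x))]^q\qquad\text{for all }x,y.\tag{1}$$
It is *globally $[q]$-metrically subregular* if (1) holds for $y=0$.

In [9], Gaydu, Geoffroy and Jean-Alexis characterized the local forms of both properties. They then considered the inclusion
$$0\in F(x):=f(x)+G(x),\tag{2}$$
where $f$ is continuous, $G$ has closed graph, and $f$ has approximations $a(z,\cdot)$ satisfying, near a solution,
$$\|f(x)-a(z,x)\|\le M\|x-z\|^\mu.\tag{3}$$
Their Theorem 3.3 gives a sequence converging with order $\mu q$ when $\mu q>1$. It uses subregularity only, and it selects the iterates with the help of projections onto the unknown solution set. We ask what the stronger property (1) offers to a method that sees $f$ only through $a$, and in particular whether it makes the condition $\mu q>1$ unnecessary.

Later convergence results under subregularity of order $q$ include [1, 13, 15]. Cuong [6] proved a Hölder form of the Lyusternik–Graves theorem and applied it to a Newton-type method. These works analyze particular schemes. Lower bounds are known for Gauss–Newton-type methods [18], for Brouwer fixed points [5, 11], where the exponent $n-1$ also appears, and for stationary points [4, 12, 17]. We know of no earlier determination of the complexity of (2) under hypothesis (1).

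Put $p=1/q$ and
$$N=\big(M\kappa^p\varepsilon^{\mu-p}\big)^{1/\mu}.\tag{4}$$
Assume that (1) and (3) hold globally, that $d(0,F(0))\le1$, and that $n,m\ge2$. We obtain the following worst-case numbers of evaluations of $a$ for finding a point within $\varepsilon$ of a solution, as $\varepsilon\to0$.

| Case | Evaluations | Reference |
|---|---|---|
| $\mu q>1$ | $O(\log\log(1/\varepsilon))$, uniformly in $n,m$ | Proposition 3.3 |
| $\mu q=1$, $\kappa M^q$ large | at least $(c\kappa M^q)^{n-1}$ | Theorem 3.7 |
| $\mu q<1$, connected solution set | $\Theta(N^{n-1})$ | Theorems 3.4, 3.7 |
| $\mu q<1$, any solution set | $O\big(N^{\,n-n/(1+\mu(n-1))}\big)$ | Theorem 3.6 |
| $\mu q<1$, any solution set, $n=2$ | $N^{2\mu/(\mu+1)}$, up to a factor $\log N$ | Theorems 3.6, 3.9 |

The first line is a routine argument, included for comparison. Under subregularity alone and for $\mu q<1$, the usual grid search and hidden bump arguments of global optimization [16] give the order $N^n$. Regularity thus saves exactly one dimension when the solution set is connected. In the plane it saves strictly less when the solution set is arbitrary. For $n=\mu=2$ and $q=1/4$, the cost is $\varepsilon^{-2}$ under subregularity, about $\varepsilon^{-4/3}$ under regularity, and $\varepsilon^{-1}$ under regularity and connectedness.

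The upper bounds adapt the separator method of [14] and the parallel trap of [4, 12] to a residual that may be discontinuous and need not decrease at a linear rate. The sharp lower bounds rest on two new families of regular mappings, which are built in Section 2. Section 3 contains the methods and the lower bounds, and ends with a weaker bound for planar diffeomorphisms (Theorem 3.10).

### Notation

Throughout, $\mu>1$, $q\in(0,1)$, $p=1/q$ and $\sigma=p/\mu-1$. Norms are Euclidean unless marked otherwise, $B_r(x)$ is a closed ball, and $t_+=\max\{t,0\}$. We identify $\mathbb R^2$ with $\mathbb C$ and write $|w|_1=|\operatorname{Re}w|+|\operatorname{Im}w|$.

Taylor polynomials have degree $\mu_0=\lceil\mu\rceil-1$, and $[f]_\mu$ is the Hölder constant of $D^{\mu_0}f$ with exponent $\mu-\mu_0$. The Taylor polynomials of $f$ satisfy (3) with $M=[f]_\mu$.

Constants $c,C>0$ may change from line to line. In Section 2 they depend only on $\mu$ and $q$. In Section 3 they may also depend on $n,M,\kappa$, unless stated otherwise.

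## 2. Consequences and examples of $[q]$-metric regularity

We write $S=F^{-1}(0)$ and $r(x)=d(0,F(x))\in[0,\infty]$. When $F$ has closed graph, $r$ is lower semicontinuous and vanishes exactly on $S$.

**Lemma 2.1.**
*Let $F$ have closed graph and satisfy (1), and let $r(x)<\infty$.*

(i) *For each $s>0$ there is $x'\in B_s(x)$ with $r(x')\le(r(x)-(s/\kappa)^p)_+$.*

(ii) *Let $U\ni x$ be open and disjoint from $S$. If $U$ or $S$ is bounded, there is $w\in\partial U$ with $r(w)\le r(x)$.*

**Proof.** (i) Let $y$ be an element of least norm in $F(x)$. Apply (1) to the point of the segment $[0,y]$ at distance $\min\{\|y\|,(s/\kappa)^p\}$ from $y$.

(ii) If $S$ is bounded, then $r$ is coercive by (1). In both cases, therefore, $r$ attains its minimum over $\overline U$. By (i), no minimizer lies in $U$. □

For the rest of this section we assume $\mu q\le1$, that is, $p\ge\mu$. We use the following elementary fact. Suppose that $\phi(0)=0$, that $\phi$ is smooth off the origin, and that
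$$\|D^j\phi(x)\|\le C\|x\|^{p-j},\qquad 0\le j\le\mu_0+1.\tag{5}$$
Then the Taylor polynomial of $\phi$ at $0$ vanishes, and $[\phi]_\mu\le C'\varrho^{p-\mu}$ on $B_\varrho(0)$. Indeed, use the bound for $j=\mu_0$ when $\|x-z\|\ge\frac12\max\{\|x\|,\|z\|\}$, and the bound for $j=\mu_0+1$ otherwise.

Our building block is the closed curve
$$\zeta(\theta)=(1-e^{\mathrm i\theta})^q,\qquad\theta\in[-\pi,\pi],$$
with the principal power and with $\pm\pi$ identified. We place it in the first two coordinates of $\mathbb R^n$. It is simple and $q$-Hölder continuous, and it satisfies $|\zeta|\le2$ and $|\arg\zeta|\le q\pi/2$.

Let $\tau=\tan(q\pi/2)$ and write $x=(x_1,x')$. Take a smooth function $\chi_0$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Set
$$\Phi(x)=\chi_0(x_1^2/4)\,\chi_0\big(\|x'\|^2/(\tau x_1)^2\big)\,(x_1+\mathrm ix_2)^p\qquad\text{for }x_1>0,$$
and $\Phi(x)=0$ otherwise. Then $\Phi(\zeta(\theta))=1-e^{\mathrm i\theta}$, and $\Phi$ is supported in
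$$W=\{x\mid 0\le x_1\le4,\ \|x'\|\le2\tau x_1\}.$$
It satisfies (5), so $[\Phi]_\mu\le C$. The constants do not depend on $n$: by invariance under rotations of $x_3,\dots,x_n$, any directional derivative of order $j$ can be computed in dimension at most $j+3$.

**Definition 2.2.**
Let $K=4e^{2\pi}$. A *petal* of weight $b\ge1$ at $v$ is a curve $x(\theta)=v+A\zeta(\theta)$, with $A$ linear and invertible, on which
$$G(x(\theta))=\{w\in\mathbb C\mid |e^{-\mathrm i\theta}w|_1\ge be^{2|\theta|}\}.$$
The petal is *idle* if $f$ is constant on it. It is *active* if $f(x(\theta))=f(v)+Kb(1-e^{\mathrm i\theta})$. The *deficit* of $y\in\mathbb C$ is
$$\rho_y(x(\theta))=be^{2|\theta|}-\big|e^{-\mathrm i\theta}\big(y-f(x(\theta))\big)\big|_1.$$

Thus $y\in F(x)$ exactly when $\rho_y(x)\le0$, and
$$\rho_y(x)\le\sqrt2\,d(y,F(x)).\tag{6}$$
On an active petal, $F(x)$ is the complement of a square that travels around a large circle. This is a relative of the classical circle with a moving gap, a continuous set-valued mapping without a continuous selection (see [2]).

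**Lemma 2.3.**
*From a point of a petal where $\rho_y>0$, one can move $\theta$ in one direction at unit speed so that $\rho_y$ decreases at rate at least $1$. This can be continued until $\rho_y=0$ or, on an idle petal only, until $\theta=0$.*

**Proof.** Let $w(\theta)=e^{-\mathrm i\theta}(y-f(x(\theta)))$. As long as $\rho_y>0$, we have $|w|_1<be^{2|\theta|}$.

On an idle petal $w'=-\mathrm iw$, so $|w|_1$ changes at rate at most $|w|_1$. Moving towards $\theta=0$ therefore decreases $\rho_y$ at rate at least $2be^{2|\theta|}-|w|_1\ge1$.

On an active petal $w'=\mathrm iKb-\mathrm iw$. Increase $\theta$ if $\operatorname{Im}w\ge0$, and decrease it otherwise. Then $|\operatorname{Im}w|$ grows at rate at least $Kb-|\operatorname{Re}w|$, while $|\operatorname{Re}w|$ changes at rate at most $|\operatorname{Im}w|$. Hence $\rho_y$ decreases at rate at least $Kb-be^{2\pi}-2be^{2\pi}\ge1$. □

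The first family hides one active petal among many idle ones.

**Proposition 2.4.**
*Let $n\ge2$ and $\nu\ge5$, and let $\Omega\subset\mathbb R^n$ be a set of unit vectors at mutual distances at least $1/\nu$. There are a mapping $G:\mathbb R^n\rightrightarrows\mathbb C$ with closed graph and functions $f_\omega$, $\omega\in\Omega$, such that:*

(i) *$[f_\omega]_\mu\le C\nu^\mu$, and at each point at most one $f_\omega$ has a nonzero Taylor polynomial;*

(ii) *$F_\omega=f_\omega+G$ satisfies (1) with constant $C$, and $d(0,F_\omega(0))\le1$;*

(iii) *$F_\omega^{-1}(0)$ is an arc whose points satisfy $\|x\|\ge c_0$ and $\big\|x/\|x\|-\omega\big\|\le1/15$, where $c_0=c_0(q)>0$.*

**Proof.** Choose a linear isometry $O_\omega$ of $\mathbb R^{n-1}$ onto $\omega^\perp$ and put
$$A_\omega x=x_1\omega+(6\tau\nu)^{-1}O_\omega x'.$$
Then $\|A_\omega\|\le C$ and $\|A_\omega^{-1}\|\le C\nu$. Nonzero points of $A_\omega W$ have directions within $1/(3\nu)$ of $\omega$, so the sets $A_\omega W$ meet only at the origin.

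Define $G$ by making each curve $A_\omega\zeta$ a petal of weight $1$ at $0$, and let $G$ be empty elsewhere. Its graph is closed. Put $f_\omega=K\,\Phi\circ A_\omega^{-1}$. This gives (i), and the petal $A_\omega\zeta$ is active for $f_\omega$ while all the others are idle.

Suppose $\rho=\rho_y(x)>0$. By Lemma 2.3, we reach $F_\omega^{-1}(y)$ from $x$ along at most two petal arcs, of total parameter length at most $\rho$. The displacement is at most $C\rho^q$, so (6) gives (1). Also $1\in F_\omega(0)$.

For $y=0$ the deficit is positive on idle petals. On the active petal it equals
$$e^{2|\theta|}-K(1-\cos\theta+|\sin\theta|).$$
This even function equals $1$ at $0$, decreases strictly on $[0,\pi/2]$, and is negative on $[\pi/2,\pi]$. The solutions therefore form an arc $\theta_0\le|\theta|\le\pi$ with $\theta_0>0$. On that arc $\|x\|\ge\operatorname{Re}\zeta(\theta)\ge c_0$. □

In the second family, a long hidden path provides regularity at small scales and scattered hidden solutions provide it at large scales. Let $P\ge10$ be an integer and $\ell=P^2$. A *staircase* $\Gamma$ is a sequence of $\ell+3$ lattice points that begins with $(0,0),(1,0),(1,1)$ and has increments $(1,0)$ or $(0,1)$. Its last point is denoted by $v^*$.

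**Proposition 2.5.**
*There are a mapping $G:\mathbb R^2\rightrightarrows\mathbb C$ with closed graph and functions $f_\Gamma$ and $f_{\Gamma,\xi}$, indexed by staircases $\Gamma$ and $\xi\in\mathbb Z^2$, such that:*

(i) *the Taylor polynomial of $f_\Gamma$ at $z$ depends on $\Gamma$ only through $(\Gamma\cup-\Gamma)\cap B_2(z)$, and it equals that of $f_{\Gamma,\xi}$ if $d(z,\xi+P\mathbb Z^2)>1$;*

(ii) *$[f_{\Gamma,\xi}]_\mu\le CP^2$, the mapping $F=f_{\Gamma,\xi}+G$ satisfies (1) with constant $CP^{1-q}$, and $d(0,F(0))\le4P^2$;*

(iii) *every point of $F^{-1}(0)$ is within distance $1$ of $\{\pm v^*\}\cup(\xi+P\mathbb Z^2)$.*

**Proof.** *The mapping $G$.* Let $V=\{v\in\mathbb Z^2\mid v_1v_2\ge0,\ |v|_1\le\ell+2\}$, and join points of $V$ at distance one by edges. Fix an increasing homeomorphism $\varphi$ of $[0,1]$ that is a smooth diffeomorphism of $(0,1)$, equals $s^q$ near $0$, and satisfies $\varphi(1-s)=1-\varphi(s)$. Parametrize each edge by $s\in[0,1]$, so that the distance from its initial vertex is $\varphi(s)$.

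Let $H(t)=(3t-2)_+$. For $v\in V$ put
$$b(v)=4\ell+H(|v|_1),\qquad g(v)=\begin{cases}\pm2H(|v|_1),&v\in\pm\Gamma,\\0,&\text{otherwise.}\end{cases}$$
Extend $b$ and $g$ to the edges, affinely in $s$. On the edges set $G(x)=\{w\mid|w|_1\ge b(x)\}$. At each $v\in V$ attach a petal of weight $b(v)$, using a fixed $A$ with $A(W\setminus\{0\})\subset(0,\frac12)^2$. Let $G$ be empty elsewhere. Its graph is closed and does not depend on $\Gamma$ or $\xi$.

*The functions.* Consider the edges and petal curves of the whole lattice. There is a real function $\psi$, supported in $B_2(0)$ and with $[\psi]_\mu\le C$, that equals $1$ on the petal at $0$, equals $1-s$ on the four edges leaving $0$, and vanishes on all other edges and petals.

To construct it, note that the four edges and the petal leave a lattice point $u$ in five closed sectors meeting only at $u$. Near $u$, the parameter measured from $u$ is $\|x-u\|^p$. So near $u$ we can take $\psi$ to be a constant plus a function of $x-u$ that is positively homogeneous of degree $p$ and smooth off the origin, to which (5) applies. Away from the lattice points the curves are smooth and disjoint. A partition of unity completes the construction.

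Let $V_a=\{\pm v^*\}\cup(V\cap(\xi+P\mathbb Z^2))$ and
$$f_{\Gamma,\xi}(x)=\mathrm i\sum_{v\in V}g(v)\psi(x-v)+K\sum_{v\in V_a}b(v)\Phi(A^{-1}(x-v)).$$
Define $f_\Gamma$ by the same formula with $\{\pm v^*\}$ in place of $V_a$. Assertion (i) follows. The coefficients are $O(\ell)$ and the supports have bounded overlap, so $[f_{\Gamma,\xi}]_\mu\le CP^2$. On the edges $f_{\Gamma,\xi}=\mathrm ig$, and in particular $4\ell\in F(0)$. The petals at $V_a$ are active and the others are idle.

*Regularity.* On the edges define the deficit by
$$\rho_y=b-|y-\mathrm ig|_1=\min\{b+g-\operatorname{Im}y,\ b-g+\operatorname{Im}y\}-|\operatorname{Re}y|.\tag{7}$$
It agrees with Definition 2.2 at the vertices and satisfies (6). We claim that every point of an edge is joined to $-v^*$ by a path along which $b+g$ decreases at rate at least $1$ in the parameter.

At a vertex with $|v|_1=t$, the value of $b+g-4\ell$ is $3H(t)$ on $\Gamma$, $-H(t)$ on $-\Gamma$, and $H(t)$ elsewhere. These integers differ at adjacent vertices, because $H$ is strictly increasing on the nonnegative integers and $H(t)\equiv1\pmod3$ for $t\ge1$. So it suffices to find a neighbor with a smaller value for each vertex other than $-v^*$.

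- On $\Gamma\setminus\{0\}$, step backwards. On $-\Gamma$, step forwards.
- At any other vertex of the third quadrant, step towards the origin.
- Any other vertex of the open first quadrant has two neighbors closer to the origin, and at most one of them lies on $\Gamma$.
- At any other vertex of a positive axis, the inner neighbor is off $\Gamma$, or is $0$, or is $(1,0)$. In the last case $3H(1)=3<4=H(2)$.

This proves the claim. By symmetry, the same holds for $b-g$ and $v^*$.

Now let $\rho=\rho_y(x)>0$. If $x$ is on a petal, apply Lemma 2.3. On the edges, follow the descending path for the term that attains the minimum in (7) at the starting point. If $\pm v^*$ is reached, apply Lemma 2.3 to its active petal. The deficit vanishes within parameter length $\rho$. The path consists of at most two petal arcs, two partial edges and $\rho$ whole edges, so its displacement is at most $C(\rho^q+\rho)$.

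Moreover, every active petal meets $F^{-1}(y)$ by Lemma 2.3, and some active petal lies within $CP$ of $x$. Hence
$$d(x,F^{-1}(y))\le C\min\{\rho^q+\rho,\,P\}\le CP^{1-q}\rho^q.$$
Together with (6), this proves (ii).

*Solutions.* Since $H(\ell+2)<4\ell$, we have $|g|<b$ on the edges. On an idle petal,
$$|e^{-\mathrm i\theta}\mathrm ig(v)|_1\le(1+|\theta|)|g(v)|<b(v)e^{2|\theta|}.$$
All solutions therefore lie on active petals, which gives (iii). □

## 3. The cost of solving $[q]$-metrically regular inclusions

### Problem statement

**Definition 3.1.**
Let $f:\mathbb R^n\to\mathbb R^m$ be continuous and let $G$ have closed graph. The problem $(f,a,G)$ is *admissible* if $F=f+G$ satisfies (1), if (3) holds for all $x$ and $z$, and if $r(0)\le1$.

A *method* is given $G$, the constants $\mu,q,M,\kappa$, and an accuracy $\varepsilon$. It chooses points $z$ adaptively, and an *evaluation* at $z$ returns the whole function $a(z,\cdot)$. All other computation is free. The method must return a point $x$ with $d(x,S)\le\varepsilon$.

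A *randomized method* with $T$ evaluations is a random choice among measurable deterministic methods, each of which stops after at most $T$ evaluations on any input. It must succeed with probability at least $2/3$ on each problem of the class considered.

Our upper bounds use deterministic methods and arbitrary approximations $a$. Our lower bounds hold for randomized methods, even when $a(z,\cdot)$ is the Taylor polynomial of $f$. We assume $n\ge2$ throughout.

### Iterative procedures for solving (2)

**Lemma 3.2.**
*If a compact set $E$ is covered by $T$ balls of radius $(\delta/2M)^{1/\mu}$, then $T$ evaluations determine a lower semicontinuous function $\tilde r$ on $E$ with $r\le\tilde r\le r+\delta$.*

**Proof.** Assign to each $x\in E$ the center $z$ of a ball containing it. By (3), the quantity $d(0,a(z,x)+G(x))+\delta/2$ lies between $r(x)$ and $r(x)+\delta$. So does its lower semicontinuous envelope on $E$, because $r$ is lower semicontinuous. □

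We call this operation *scanning $E$ with error $\delta$*.

**Proposition 3.3.**
*If $\mu q>1$, all admissible problems can be solved with $O(\log\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$, uniformly in $n$ and $m$.*

**Proof.** Let $\delta_0=(4M\kappa^\mu)^{-1/(\mu q-1)}$, $x_0=0$ and $u_0=1$. Given $r(x_k)\le u_k$, put $\delta=\min\{u_k,\delta_0\}$ and $s=\kappa\delta^q$. One evaluation scans $B_s(x_k)$ with error $2Ms^\mu$. By Lemma 2.1(i), a minimizer $x_{k+1}$ of $\tilde r$ satisfies
$$r(x_{k+1})\le u_{k+1}:=u_k-\delta+\tfrac12\delta_0(\delta/\delta_0)^{\mu q}.$$
After at most $\lceil2/\delta_0\rceil$ steps we have $u_k\le\delta_0$. From then on $u_{k+1}/\delta_0=\frac12(u_k/\delta_0)^{\mu q}$. The claim follows because $d(x_k,S)\le\kappa u_k^q$. □

**Theorem 3.4.**
*If $\mu q<1$, all admissible problems with connected solution set can be solved with $O(N^{n-1})$ evaluations as $\varepsilon\to0$.*

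**Proof.** Given $x$ with $d(x,S)\le R\le\kappa$, we compute $x^+$ with $d(x^+,S)\le R/2$. Divide the cube of center $x$ and side $2R$ into equal cells of side $s=2R/\lceil4(1+\sqrt n)\rceil$. Let $\Sigma$ be the union of their boundaries, and let $\delta=(s/\kappa)^p$.

If $G$ is empty-valued on $\Sigma$, take any point $x^+$ of the cube with $G(x^+)\ne\emptyset$. Its cell meets $S$ by Lemma 2.1(ii).

Otherwise, scan $\Sigma$ with error $\delta/2$ to find $x^+\in\Sigma$ with $r(x^+)\le\min_\Sigma r+\delta/2$. If $r(x^+)\le\delta$, then $d(x^+,S)\le s$ by (1).

If $r(x^+)>\delta$, then $S$ misses $\Sigma$. Since $S$ is connected and meets the cube, it lies in one open cell. Lemma 2.1(i) gives $x'\in B_s(x^+)$ with $r(x')<\min_\Sigma r$. By Lemma 2.1(ii), the component of $\mathbb R^n\setminus\Sigma$ containing $x'$ meets $S$, so it is that cell.

In all cases $d(x^+,S)\le(1+\sqrt n)s\le R/2$. The step costs at most $C(1+R\delta^{-1/\mu})^{n-1}\le CR^{-\sigma(n-1)}$ evaluations. Start from $x=0$ and $R=\kappa$, and stop when $R\le\varepsilon$. The costs form a geometric series with sum $O(N^{n-1})$. □

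Without connectedness, descent from a point of $\Sigma$ may lead to a different, distant part of $S$. We then use the parallel trap of Bubeck and Mikulincer [4], in the form given by Hollender and Zampetakis [12]. In our setting descent proceeds by jumps, so the walls of the trap must be thickened.

**Lemma 3.5.**
*Let $\mu q<1$, $0<s\le1$ and $s^p\le\eta\le1$. Given an admissible problem and a point $x$ with $r(x)\le\eta$, one can find a point within $26\sqrt n\,s$ of $S$ using at most $C(\eta^{1-1/\mu}s^{1-p})^{n-1}$ evaluations.*

**Proof.** Distances in this proof, other than radii of balls, refer to $\|\cdot\|_\infty$. Let $\Sigma$ be the set of points having a coordinate in $s\mathbb Z$, and let $\lambda=(s/\kappa)^p/(2s)$.

Suppose that $r(v)<\infty$ and that $v$ is farther than $2s$ from $S$. Apply Lemma 2.1(i) and then, if the point obtained is not in $\Sigma$, apply (ii) to its cell. This gives $v'\in\Sigma$ within $2s$ of $v$ with $r(v')\le r(v)-2s\lambda$. Iterating produces a finite chain that ends within $2s$ of $S$. Each point $w$ of the chain satisfies $r(w)\le r(v)-\lambda\|w-v\|_\infty$.

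A *trap* consists of a closed box $Q$, a point $v\in Q$, and real numbers $u\ge r(v)$ and $t\in[\frac12,1)$ such that
$$r(w)\ge u-t\lambda\|w-v\|_\infty\qquad\text{for all }w\in\Sigma\setminus Q\text{ within }2s\text{ of }Q.\tag{8}$$
The chain from $v$ cannot leave $Q$, since its first point outside would violate (8). Hence $S$ comes within $2s$ of $Q$. An initial trap is given by $v=x$, $u=\eta$, $t=\frac12$ and the cube of side $\ell_0=4\eta/\lambda$ centered at $x$.

While the longest side $\ell$ of $Q$ is at least $24s$, take the two hyperplanes that trisect that side. Let $E$ consist of the points of $\Sigma\cap Q$ within $2s$ of either hyperplane. Scan $E$ with error
$$\delta=c_1\lambda\ell(\ell/\ell_0)^{(\mu-1)/2}.$$
Among the pair $(v,u)$ and the pairs $(w,\tilde r(w))$, $w\in E$, choose $(v',u')$ minimizing $u'+t\lambda\|v'-v\|_\infty$. By the triangle inequality, (8) holds for $(v',u')$, and
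$$r(w)\ge u'-t\lambda\|w-v'\|_\infty-\delta\qquad\text{for all }w\in E.$$

Remove the outer third of $Q$ that is farther from $v'$. The new points to be checked in (8) belong to $E$ and are at distance at least $\ell/6-2s\ge\ell/12$ from $v'$. We therefore get a trap on increasing $t$ by $12c_1(\ell/\ell_0)^{(\mu-1)/2}$. The longest side takes each value $\ell_0(2/3)^j$ at most $n$ times, so a small $c_1=c_1(n,\mu)$ keeps $t<1$. When the process stops, $v$ is within $26s$ of $S$ in the maximum norm.

It remains to count evaluations. For every $h>0$, the set $E$ is covered by $C(1+\ell/h)^{n-1}$ balls of radius $h$. If $h\ge s$, cover the two slabs. If $h<s$, cover the $O((\ell/s)^{n-1})$ cell faces that meet them. Put $X=\eta^{1-1/\mu}s^{1-p}$. For $h=(\delta/2M)^{1/\mu}$ we have
$$\ell/h\le CX(\ell/\ell_0)^{(\mu-1)/(2\mu)}.$$
The total cost is thus at most $CX^{n-1}+C\log(2+\eta s^{-p})$. The first term dominates, because $X\ge(\eta s^{-p})^{1-1/\mu}\ge1$. □

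**Theorem 3.6.**
*If $\mu q<1$, all admissible problems can be solved with $O(N^\alpha)$ evaluations as $\varepsilon\to0$, where*
$$\alpha=n-\frac n{1+\mu(n-1)}.$$
*For $n=2$, this is $\alpha=2\mu/(\mu+1)$.*

**Proof.** Let $\beta=\frac{1+p(n-1)}{1+\mu(n-1)}$, so that $1<\beta<p/\mu$. Put $\eta_k=2^{-k}$ and $s_k=\eta_k^{1/(\mu\beta)}$. Then $s_k^p\le\eta_k$.

Start at $x_0=0$. Given $r(x_k)\le\eta_k$, Lemma 3.5 locates a ball of radius $26\sqrt n\,s_k$ that meets $S$. If this radius is at most $\varepsilon$, return the center. Otherwise scan the ball with error $\eta_k/2$. A minimizer $x_{k+1}$ of $\tilde r$ satisfies $r(x_{k+1})\le\eta_{k+1}$.

The two operations cost at most $Cs_k^{(n-1)(\beta(\mu-1)+1-p)}$ and $Cs_k^{n(1-\beta)}$ evaluations, respectively. Both exponents equal $-\sigma\alpha$. Summing over $k$ gives the result. □

### Lower bounds

We first record the effect of scaling. Suppose that $(\hat f,\hat G)$ satisfies (1) and (3) with constants $\hat\kappa$ and $\hat M$, and is to be solved to accuracy $\hat\varepsilon$. Let $\hat N$ be the corresponding value of (4). Put
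$$R=\varepsilon/\hat\varepsilon,\qquad\Lambda=(R\hat\kappa/\kappa)^p,\qquad f=\Lambda\hat f(\cdot/R),\qquad G=\Lambda\hat G(\cdot/R).$$
Solving the new problem to accuracy $\varepsilon$ is an equivalent task. Its constants are $\kappa$ and $\Lambda R^{-\mu}\hat M=M(\hat N/N)^\mu$. It is therefore admissible provided that
$$\hat N\le N\qquad\text{and}\qquad\Lambda\,\hat r(0)\le1.\tag{9}$$
Examples with $m=2$ extend to $m>2$ on replacing $f$ by $(f,0)$ and $G$ by $G\times\mathbb R^{m-2}$.

**Theorem 3.7.**
*Let $\mu q\le1$ and $n,m\ge2$. There is $c>0$, depending only on $\mu$ and $q$, with the following property. If $\varepsilon\le c\kappa$ and $cN\ge1$, every randomized method for the admissible problems with connected solution set needs at least $(cN)^{n-1}$ evaluations.*

**Proof.** Let $\nu\ge5$. By comparing volumes, the ball of radius $1/5$ in $\mathbb R^{n-1}$ contains at least $(\nu/5)^{n-1}$ points at mutual distances at least $1/\nu$. Lift them to the unit sphere near each of $\pm e_1,\pm e_2$. This gives four groups of equal size, each within $1/4$ of its center. Apply Proposition 2.4 to their union $\Omega$.

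By (iii), solutions belonging to different groups have norms at least $c_0$ and directions more than $1/2$ apart. They are therefore at least $c_0/2$ apart. For $\hat\varepsilon=c_0/5$, a given output is thus correct for members of at most one group.

Run a deterministic method with $T$ evaluations, answering each one with the zero polynomial. By (i), this is its true run for all but at most $T$ elements of $\Omega$. It therefore succeeds for at most $T+|\Omega|/4$ of them. Averaging over $\Omega$ shows that a randomized method needs
$$T\ge\big(\tfrac23-\tfrac14\big)|\Omega|\ge(\nu/5)^{n-1}.$$

Here $\hat N=C\nu$, $\hat r(0)\le1$ and $\Lambda=(C'\varepsilon/\kappa)^p$, where $C$ and $C'$ depend only on $\mu$ and $q$. Take $\nu=N/C$. If $c$ is small enough, then $\nu\ge5$, condition (9) holds, and $\nu/5\ge cN$. □

So Theorem 3.4 is sharp. When $\mu q=1$ we have $N=\kappa M^q$. If this number is large, the cost is exponential in $n$, in contrast with Proposition 3.3.

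The remaining bounds need a path that is hard to predict. Such paths were used for stationary points in [4], and the sum over scales below follows Häggström and Mossel [10]. Given a function $\gamma:\mathbb R\to\mathbb R$, call a *probe* $(t,u)$ a *hit* if $|u-\gamma(t)|\le2$. A hit is answered with the restriction of $\gamma$ to $(-\infty,t+2]$. Any other probe is answered with "miss".

**Lemma 3.8.**
*There are absolute constants $c_*>0$ and $C_k$ such that the following holds for all large $j$, with $\ell=2^j$. There is a random smooth function $\gamma$ with $\gamma(0)=0$, $0\le\gamma'\le1$ and $|\gamma^{(k)}|\le C_k$ for $k\ge1$, for which any deterministic strategy using at most $c_*\ell/j$ probes estimates $\gamma(\ell)$ within $c_*\ell/j$ with probability at most $1/10$.*

**Proof.** Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\vartheta'\le2$. Take independent variables $\xi_{k,i}$, uniform on $[0,1]$, and set
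$$\gamma(t)=\frac1{2j}\sum_{k=0}^{j-1}\sum_{i\ge0}\xi_{k,i}\,2^k\vartheta(2^{-k}t-i).$$
For each $k$, at most one term has a nonzero derivative at a given $t$. This gives the bounds on the derivatives.

Let $\mathcal F_s$ be generated by the $\xi_{k,i}$ with $i2^k<s$. It determines $\gamma$ on $(-\infty,s]$. For $s\ge0$ and $t\ge s+2$, take the largest $k<j$ with $2^{k+1}\le t-s$. Then $[s,t]$ contains an interval $[i2^k,(i+1)2^k]$. Its variable is independent of $\mathcal F_s$ and enters $\gamma(t)$ with coefficient $2^k/(2j)$. Hence the conditional density of $\gamma(t)$ given $\mathcal F_s$ is at most
$$\frac{8j}{\min\{t-s,\ell\}}.\tag{10}$$

Consider a strategy with $T$ probes. Extend it arbitrarily, so that it proposes a further probe after any finite list of answers. Let $L=2560j$ and $I=\lfloor\ell/(2L)\rfloor$. Starting from an empty list, simulate the strategy in rounds $i=1,\dots,I$:

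1. Append the next probe $(t_i,u_i)$ to the list, with the provisional answer "miss".
2. If some entry $(t,u)$ with $t+2\le iL$ has a wrong answer, correct the first such entry and erase all later entries.

The list after round $i$ is $\mathcal F_{iL}$-measurable, and the probe $(t_i,u_i)$ is $\mathcal F_{(i-1)L}$-measurable.

Call a round *clean* if the list contains no wrong answer at its start. Put
$$\Delta_i=\min\big\{I,\ (\lceil(t_i+2)/L\rceil-i)_+\big\}.$$
If round $i'$ is not clean, some hit $(t_i,u_i)$ with $i<i'$ has $t_i+2>(i'-1)L$, and then $i'\le i+\Delta_i$. So the number of rounds that are not clean is at most the sum of $\Delta_i$ over all hits.

If $\Delta_i\ge1$, then $t_i-(i-1)L>\Delta_iL-2\ge\Delta_iL/2$, and $\ell\ge\Delta_iL$. By (10), the probability of a hit given $\mathcal F_{(i-1)L}$ is at most $64j/(\Delta_iL)=1/(40\Delta_i)$. The expected number of rounds that are not clean is thus at most $I/40$. By Markov's inequality, at least $I/2$ rounds are clean with probability at least $19/20$.

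An entry appended in a clean round is never erased. If there are $T+1$ clean rounds, the first $T$ entries of the final list therefore form the true run. Consequently, for $T+1\le I/2$, the estimate agrees with an $\mathcal F_{\ell/2}$-measurable variable with probability at least $19/20$. By (10), such a variable is within $c_*\ell/j$ of $\gamma(\ell)$ with probability at most $32c_*$. Choosing $c_*$ small completes the proof. □

**Theorem 3.9.**
*Let $\mu q<1$, $n=2$ and $m\ge2$. For all small $\varepsilon$, every randomized method for the admissible problems needs at least $c\,N^{2\mu/(\mu+1)}/\log N$ evaluations.*

**Proof.** Let $P$ be a large power of two and $\ell=P^2=2^j$. With $\gamma$ from Lemma 3.8, let $\Gamma$ consist of $(0,0)$, $(1,0)$ and the points
$$\big(1+t-\lfloor\gamma(t)\rfloor,\ 1+\lfloor\gamma(t)\rfloor\big),\qquad t=0,\dots,\ell.$$
Choose $\xi$ uniformly in $\{1,\dots,P\}^2$, independently of $\gamma$. Consider the problem $(f_{\Gamma,\xi},G)$ of Proposition 2.5 with accuracy $\hat\varepsilon=P/20$.

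Take a deterministic method with $T\le c_*\ell/(25j)$ evaluations and run it on $f_\Gamma$. This run does not depend on $\xi$. By (i) and (iii), the method can succeed on $f_{\Gamma,\xi}$ only if one of the following occurs in that run.

- An evaluation point is within $1$ of $\xi+P\mathbb Z^2$. This has probability at most $9T/P^2=o(1)$.
- The output is within $P/20+1$ of $\xi+P\mathbb Z^2$. This has probability at most $(P/10+3)^2/P^2\le1/50$.
- The output is within $P/20+1$ of $v^*$ or $-v^*$. The absolute value of its second coordinate then estimates $\gamma(\ell)$ within $P\le c_*\ell/j$. By (i), each evaluation of $f_\Gamma$ can be simulated with at most $25$ probes, one for each lattice point in $B_2(z)$. By Lemma 3.8, this event has probability at most $1/10$.

The sum is less than $2/3$. By averaging, every randomized method needs at least $cP^2/\log P$ evaluations.

By Proposition 2.5(ii),
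$$\hat N^\mu=C\,P^2\,P^{p-1}\,P^{\mu-p}=CP^{\mu+1}.$$
Take the largest $P$ with $\hat N\le N$. Then $P$ has the order of $N^{\mu/(\mu+1)}$, that is, of $\varepsilon^{-(p-\mu)/(\mu+1)}$. Moreover $\Lambda\hat r(0)\le C\varepsilon^pP\to0$. So (9) holds for small $\varepsilon$. □

Finally, the obstruction does not depend on the set-valued term. For an injective $f$ and $G\equiv\{0\}$, condition (1) forces growth of order $\|x\|^p$. When $p>\mu$, Taylor polynomials can then satisfy (3) only on bounded sets, so we impose it on a ball, as in [9].

**Theorem 3.10.**
*Let $\mu q<1$. There are $\varrho,c>0$ with the following property. Consider the smooth diffeomorphisms $f$ of $\mathbb R^2$ that satisfy (1), whose Taylor polynomials satisfy (3) on $B_\varrho(0)$, and for which $\|f(0)\|\le1$ and $\|f^{-1}(0)\|\le\varrho/2$. For all small $\varepsilon$, every randomized method that finds $f^{-1}(0)$ within $\varepsilon$ on this class needs at least $c\,N^{1/2}(\log N)^{-1-\sigma/2}$ evaluations.*

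**Proof.** Take $\gamma$ and $\ell=2^j$ from Lemma 3.8. Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, with $\chi=1$ on $[0,\frac12]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le3$. Define
$$g(t,u)=\big(t-e,\ u-\gamma(t)+\gamma(t-e)\big),\qquad e=\ell\,\chi(u-\gamma(t))\,\chi\big(t/(6\ell)\big).$$
The shear $(t,u)\mapsto(t,u-\gamma(t))$ conjugates $g$ to the map $(t,u)\mapsto(t-\ell\chi(u)\chi(t/(6\ell)),u)$. The first component of this map has $t$-derivative at least $\frac12$ and $u$-derivative bounded by $3\ell$. So $g$ is a diffeomorphism whose inverse is $C\ell$-Lipschitz.

The map $g$ is the identity outside $B_{10\ell}(0)$ and vanishes at $(\ell,\gamma(\ell))$. For $1\le k\le\mu_0+1$ we have $\|D^kg\|\le C\ell^k$, and hence $[g]_\mu\le C\ell^\mu$. Since $e\ge0$, one probe at $(t,u)$ determines $g$ near that point.

Put $R=\varepsilon j/(c_*\ell)$, $r_0=10R\ell$ and $g_R=Rg(\cdot/R)$. For large constants $K_1$ and $K_2$, let $\lambda=K_2\ell r_0^{p-1}$ and
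$$\Theta(x)=K_1\Big(1-\chi\Big(\frac{\|x\|}{2r_0}\Big)\Big)\|x\|^{p-1}x,\qquad f=(\lambda\,\mathrm{Id}+\Theta)\circ g_R=\lambda g_R+\Theta.$$
The last equality holds because $\Theta$ vanishes on $B_{r_0}(0)$, and $g_R$ is a bijection equal to the identity outside that ball. The matrix $D\Theta(x)$ is symmetric and positive semidefinite, and it is at least $K_1\|x\|^{p-1}\mathrm{Id}$ when $\|x\|\ge2r_0$. In particular, $f$ is a diffeomorphism.

We check (1). If $\|x-z\|\le16r_0$, then for $K_2$ large enough
$$\|f(x)-f(z)\|\ge\frac{\lambda}{C\ell}\|x-z\|\ge(\|x-z\|/\kappa)^p.$$
Otherwise $\Delta=\|g_R(x)-g_R(z)\|\ge\|x-z\|/2\ge8r_0$. At least half of the segment from $g_R(x)$ to $g_R(z)$ lies outside $B_{\Delta/4}(0)$. Hence $\|f(x)-f(z)\|\ge K_1(\Delta/4)^{p-1}\Delta/2$, which suffices for $K_1$ large enough.

The function $\Theta$ satisfies (5) uniformly in $r_0$. Since $p>\mu$, we can fix $\varrho$ so that $[\Theta]_\mu\le M/2$ on $B_\varrho(0)$. Also,
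$$[\lambda g_R]_\mu\le C\lambda R^{1-\mu}\ell^\mu\le C\ell^{2\mu}(\varepsilon j)^{p-\mu}.$$
Take the largest $j$ for which the right side is at most $M/2$. Then (3) holds on $B_\varrho(0)$, and $\ell$ has the order of $N^{1/2}(\log N)^{-\sigma/2}$. Both $\|f^{-1}(0)\|\le r_0$ and $\|f(0)\|\le K_2\ell r_0^p$ tend to zero with $\varepsilon$. So $f$ belongs to the stated class.

Each evaluation of $f$ is simulated by one probe. A point within $\varepsilon$ of $f^{-1}(0)=R(\ell,\gamma(\ell))$ estimates $\gamma(\ell)$ within $c_*\ell/j$. By Lemma 3.8 and averaging, more than $c_*\ell/j$ evaluations are needed. □

**Remark 3.11.**
These are worst-case bounds, and the hard problems depend on $\varepsilon$. They exclude rates that are uniform over a class, and say nothing about the eventual behavior of a method on one fixed problem.

The mappings $G$ in Theorems 3.7 and 3.9 have nonconvex values and one-dimensional domains. In Theorem 3.7 the domain has diameter $O(\varepsilon)$, so the obstruction is local. In Theorem 3.9 the diameter has order $\varepsilon P$, which stays bounded exactly when $q\ge1/(2\mu+1)$. For smaller $q$, that theorem relies on the global setting.

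Two exponents remain undetermined. For $n\ge3$ and arbitrary solution sets, the exponent of $N$ lies between $n-1$ and the value $\alpha<n$ of Theorem 3.6. For planar diffeomorphisms, we do not know whether the exponent $1/2$ in Theorem 3.10 is optimal.
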